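# An Approximate Polyhedral Description of Capacitated Spanning Trees with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning tree of a rooted undirected graph is κ-capacitated if deleting the root leaves components with at most κ vertices. Hall and Magnanti described the convex hull of these trees for κ = 2. We give an approximate description for every κ. After multiplication by an absolute constant, each point of the multicommodity flow relaxation dominates a convex combination of O(κ log n)-capacitated spanning trees. For any nonnegative edge costs, metric or not, we find such a tree in polynomial time at a constant times the optimal κ-capacitated cost. The logarithm is necessary for this relaxation. Under the Exponential Time Hypothesis, no polynomial algorithm improves it by more than a factor O(log log n).

The main step concerns single-sink network design in undirected graphs with a uniform vertex capacity. We exceed the capacity by only a constant factor, with cost ratio O(1) for edge costs and O(log k) for vertex costs and k terminals. Previously both factors were polylogarithmic.

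## 1 Introduction

An instance of the *κ-Capacitated Minimum Spanning Tree Problem* consists of a complete undirected graph G = (V, E) on n ≥ 2 vertices, a root r, an integer κ and edge costs c, which we take to be nonnegative. The components that remain when r is deleted from a spanning tree are its *branches*. We seek a cheapest spanning tree whose branches have at most κ vertices each.

For κ = 2, Hall and Magnanti [7] proved that the convex hull of the feasible trees is the intersection of a spanning tree polytope and a matching polytope. For κ = 3 the problem is already NP-hard [16], so we cannot expect a tractable exact description. It is natural to ask how closely a tractable polyhedron can describe the feasible trees for general κ.

When the costs obey the triangle inequality, constant-factor approximations are known [1, 11]. They cut a tree or tour into pieces and bypass the vertices that the pieces share. For arbitrary costs this is impossible. The optimum may be zero, and deciding whether it is zero is NP-hard, so any guarantee on cost must relax the capacity. A *(β, α)-algorithm* runs in polynomial time and returns a solution that exceeds the capacity by a factor of at most α. Its cost is at most β times that of the best solution that respects the capacity.

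The closest earlier work is that of Krishnaswamy, Nagarajan, Pruhs and Stein [14] on *single-sink node-capacitated network design*. In that problem we buy a subgraph in which each terminal sends its demand to the root along one path, and all other vertices have a common capacity. They allow vertex costs, which include edge costs by subdivision. They obtain an (O(log² n), O(log³ n))-algorithm, improving the (O(log³ n), O(log⁴ n)) of their conference version. Together with the confluent flow theorem of Chen et al. [3], this gives (O(log² n), O(log⁴ n)) for capacitated spanning trees. We know of no better bound for arbitrary costs.

In this paper we prove the following guarantees, each relative to a linear program of polynomial size.

| Problem | From [14] and [3] | This paper |
|---|---|---|
| Capacitated spanning tree | (O(log² n), O(log⁴ n)) | (O(1), O(log n)) |
| Single-sink design, edge costs | (O(log² n), O(log³ n)) | (O(1), O(1)) |
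| Single-sink design, vertex costs, k terminals | (O(log² n), O(log³ n)) | (O(log k), O(1)) |

Unless P = NP, the last two rows are optimal up to constant factors. For the first row we show that a constant capacity factor is NP-hard to attain, whatever the cost ratio. Under the Exponential Time Hypothesis (ETH), the factor must be Ω(log n / log log n). We also show that a cost ratio close to one is NP-hard to attain, even with capacity factor n^{1/2−ε}.

The difficulty is that a cheap tree may bring many small subtrees together at one vertex. We could treat that vertex as a collection point with limited intake, but the next cheap tree would overload another one. Our main idea is to fix all collection points beforehand, by a local search. When it stops, no other vertex is much closer to a full load of terminals than their own collection points are. A group of terminals that travels along a forest is then either too close to home to cause congestion, or has traveled far enough to pay for its own exit.

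In closing, we acknowledge the tools that we borrow. Gathering a full load and routing it by a minimum-cost flow follows [8, 14], and cutting up a tour follows [1]. We also use rounding by size classes [13], moat growing [6], spiders [12] and degree-bounded Steiner trees [15].

## 2 The Flow Relaxation

It is convenient to allow any simple undirected graph G, a set D ⊆ V∖{r} of k *terminals*, and rational weights w_t ∈ (0, 1] for t ∈ D. The capacity is scaled to one. The spanning tree problem has D = V∖{r} and w_t = 1/κ. We write δ(S) for the set of edges with exactly one end in S, and we write x(A) for the sum of the coordinates of a vector x over a set A.

A *flow* g is a finite collection of simple paths with nonnegative weights. Its *load* g(v) or g(e) is the total weight of the paths containing the vertex v or the edge e. Its *congestion* is the maximum of g(v) over v ≠ r. For edge lengths ℓ we put ℓ(g) = Σ_e ℓ_e g(e). A random path, given a total weight, defines a flow in the obvious way. A path chosen for a terminal t has weight w_t unless we say otherwise.

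Whenever we concatenate paths, we shortcut the resulting walk to a simple path. This increases no load and no length. A *routing* consists of one t–r path for each terminal t, and its cost is the cost of the union of these paths.

Let Q be the set of x ∈ [0,1]^E for which there are random t–r paths P_t, t ∈ D, satisfying

$$\Pr[e\in P_t]\le x_e,\qquad t\in D,\ e\in E, \tag{1}$$

$$\sum_{t\in D} w_t\Pr[e\in P_t]\le x_e,\qquad e\in E, \tag{2}$$

$$\sum_{t\in D} w_t\Pr[v\in P_t]\le 1,\qquad v\ne r. \tag{3}$$

Writing each P_t as a unit flow on arcs gives a linear program of polynomial size. Path decomposition recovers distributions with polynomially many paths. The edge set of any routing of congestion at most one lies in Q, since every edge has an end other than r. In particular, the polytope Q_κ of the spanning tree problem contains all κ-capacitated trees.

Our main result is the following.

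**Theorem 1** *There is an absolute constant C with the following property. For every κ and every x ∈ Q_κ, the vector Cx dominates a convex combination of incidence vectors of (Cκ log₂ n)-capacitated spanning trees. Given x and costs c ≥ 0, one such tree of cost at most C c·x can be found in polynomial time.*

The system above is the intersection of two standard ones. Constraints (1) express connectivity and ignore capacity, while (2) and (3) express capacity and concern only the aggregate flow. The next theorem says that, for routings, intersecting them loses only constant factors.

**Theorem 2** *Given x ∈ Q and edge costs c ≥ 0, we can find in polynomial time a routing of cost O(c·x) and congestion O(1).*

## 3 Proof of Theorems 1 and 2

We first derive Theorem 1 from Theorem 2, using the following result of Chen et al. [3]. Suppose that a digraph has s sinks and nonnegative demands at its vertices. Suppose also that the demands can be sent to the sinks with at most a units passing through each vertex, its own demand included. Then one can find in polynomial time vertex-disjoint in-trees, rooted at the sinks, that cover all the demand and contain at most (1 + ln s)a of it each.

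Let B be the union of the paths given by Theorem 2. Replace each edge vr of B by an arc from v to a new sink, and replace every other edge by two opposite arcs. There are fewer than n sinks, and the routing shows that we may take a = O(1). Identifying the sinks with r turns the in-trees into a spanning tree contained in B. Its branches have O(κ log n) vertices, and its cost is O(c·x).

The statement about domination follows by the usual separation argument [2]. If it failed, some c ≥ 0 would make every (Cκ log₂ n)-capacitated tree cost more than C c·x. Thus it suffices to prove Theorem 2.

Fix paths P_t satisfying (1) through (3), and let f be the flow that gives P_t total weight w_t. It has congestion at most one, and c(f) ≤ c·x by (2). We will use a standard rounding lemma (compare [13]).

**Lemma 1** *In a graph or digraph with nonnegative lengths, let each item i have a size s_i ∈ (0, σ] and a random path from a fixed vertex p_i to a common set X. Let g be the flow in which the random path of item i has weight s_i. In polynomial time we can choose one path R_i from p_i to X for each item so that*

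- *the sum of the lengths of the R_i is at most the sum of the expected lengths of the random paths, and*
- *the items whose paths R_i contain a vertex v have total size at most 2g(v) + 2σ.*

**Proof** Class j ≥ 0 consists of the items with σ2^{−j−1} < s_i ≤ σ2^{−j}. Let n_j(v) be the expected number of their paths that contain v. For each class, solve a minimum-cost flow problem with one unit of supply per item and vertex capacities ⌈n_j(v)⌉. The random paths give a fractional solution, so there is an integral solution that is no longer. Decompose it into paths. The total size at v is at most Σ_j σ2^{−j}(n_j(v) + 1) ≤ 2g(v) + 2σ. Q.E.D.

We say that a flow y *supports* a set H ∋ r if y(δ(S)) ≥ 1 for every S ⊆ V∖{r} that meets H. The vertices of H are our collection points, and we call them *hubs*. The next lemma shows that it is enough to bring each terminal to some hub. Its proof uses only the fact that f has congestion at most one.

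**Lemma 2** *Suppose that y supports H, and that W is a flow consisting of one path W_t from each terminal t to H. Suppose that y and W have congestion at most an integer a. For any lengths ℓ ≥ 0, we can find in polynomial time a routing of congestion at most 27a + 24. Its edges outside the paths W_t have total length at most ℓ(f) + ℓ(W) + 10ℓ(y).*

**Proof** We use the following case of a theorem of Lau, Naor, Salavatipour and Singh [15]. Let y′ ∈ [0,1]^E satisfy y′(δ(S)) ≥ 1 for all S separating two vertices of H, and y′(δ(v)) ≤ d for all v ≠ r, with d an integer. Then one can find a tree containing H, of length at most 2ℓ·y′, with degree at most 2d + 3 at every v ≠ r. Taking y′_e = min{1, y(e)} and d = 2a, we obtain a tree Γ ⊇ H with ℓ(Γ) ≤ 2ℓ(y) and non-root degrees at most 4a + 3.

Set aside the terminals whose paths W_t end at r. Take a closed walk from r that traverses each edge of Γ twice. Order the remaining terminals by the first visit of this walk to the ends of their paths. Divide this list greedily into consecutive blocks of weight in [1, 2), leaving at most one final block of weight less than one.

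Extend the paths of each full block along the walk to the position of its last terminal. Extend those of the final light block to r. Each step of the walk is used by at most one block. Hence the extended paths W′ have congestion at most a′ = a + 2(4a + 3), and ℓ(W′) ≤ ℓ(W) + 4ℓ(Γ).

Each full block A has now gathered at one vertex. Define a random path from that vertex to r as follows. Choose t ∈ A with probability w_t/w(A), return along W′_t, and follow P_t. With sizes w(A), these random paths have congestion at most a′ + 1. Since w(A) ≥ 1, their expected lengths sum to at most ℓ(W′) + ℓ(f).

Lemma 1, with σ = 2, gives each full block a single path to r. The resulting routing has congestion at most a′ + 2(a′ + 1) + 4 = 27a + 24. Adding ℓ(Γ) to the lengths of these last paths gives the stated bound. Q.E.D.

The heart of the proof is the following lemma.

**Lemma 3** *In polynomial time we can find*

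- *a set H supported by a flow y with congestion at most 3 and c(y) ≤ 2c·x, and*
- *paths W_t from the terminals to H with congestion at most 31, whose union costs at most 54c·x.*

Every edge has load at most 31 under these paths, so c(W) ≤ 31·54 c·x. Lemma 2, with ℓ = c and a = 31, then yields Theorem 2. It remains to prove Lemma 3.

### Proof of Lemma 3

We begin by choosing the hubs. Let d_H denote distance with respect to c in G − H. It is infinite if either vertex lies in H.

**Claim 1** *We can find H and y as in Lemma 3, together with a random path Y_t from each terminal t to H, with the following properties. The Y_t have congestion at most 3. If ρ_t is the expected cost of Y_t, then*

$$w\big(\{t\in D: d_H(t,u)\le \rho_t/2\}\big)<1\qquad\text{for every } u\notin H. \tag{4}$$

Start with y = f and Y_t = P_t. At all times, let H = {r} ∪ {v : y(v) ≥ 1}.

Suppose that (4) fails at u. Among the terminals counted there, choose a set A with 1 ≤ w(A) < 2. For each t ∈ A, add to y a shortest t–u path in G − H, with weight w_t. Let this path be the new Y_t, and update ρ_t. The old paths remain in y. We call u a *center*. It now belongs to H, so the process stops within n iterations.

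An iteration raises only loads that are below one, and raises them by less than two. Thus y has congestion at most 3, and so do the Y_t, which are part of y. Each path added for t costs at most half the previous value of ρ_t. Together these paths cost at most the initial value of ρ_t, so c(y) ≤ 2c(f).

To see that y supports H, let S ⊆ V∖{r} contain a hub v. If S contains no center, then every path of y ends outside S. All paths through v therefore cross δ(S), and y(δ(S)) ≥ y(v) ≥ 1. Suppose instead that S contains a center u, created by the set A. If t ∈ A∖S, the path added from t to u crosses δ(S). If t ∈ A ∩ S, then P_t crosses δ(S). Hence y(δ(S)) ≥ w(A) ≥ 1. This proves Claim 1.

The set H is now fixed. Terminals in H receive trivial paths W_t. Form a graph G′ from G − H as follows. For each edge uh with u ∉ H and h ∈ H, attach to u a new leaf by an edge of the same cost. We call this leaf a *port* of h. If we stop P_t at its first hub, we obtain a path of G′ that ends at a port. Let π_t(K) be the probability that it ends in the vertex set K.

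We next build a cheap forest that respects the capacities of the hubs. It may badly overload other vertices.

**Claim 2** *We can find a forest F in G′ with c(F) ≤ 6c·x, a partition of D∖H into groups, and a port p_A for each group A, with the following properties. Each set A ∪ {p_A} lies in one component of F. For each hub h ≠ r,*

$$\sum_{A:\ p_A\text{ is a port of }h}\min\{1,w(A)\}\le 6. \tag{5}$$

We grow moats as in [6]. Begin with the empty forest on G′, with all terminals of D∖H *live* and all dual variables μ_K equal to zero. Whenever the set A of live terminals in a component K is nonempty and satisfies

$$\sum_{t\in A}w_t\pi_t(K)\ge w(A)/2, \tag{6}$$

declare A a group. Its terminals cease to be live.

The components that still contain live terminals are *active*. Raise μ_K at unit rate for all active K, until some edge e between two components satisfies Σ_{K: e∈δ(K)} μ_K = c_e. Add one such edge, test (6) again, and continue.

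An active component K violates (6), so it contains a terminal with π_t(K) < 1/2. By (1), x(δ(K)) > 1/2. In particular, the process can continue until every terminal belongs to a group. Moreover,

$$\sum_K\mu_K\le 2\sum_K\mu_K\,x(\delta(K))\le 2\,c\cdot x. \tag{7}$$

For a group A formed in K, choose a port p ∈ K with probability proportional to Σ_{t∈A} w_t π_t({p}). By (6), this probability times w(A) is at most 2Σ_{t∈A} w_t π_t({p}). So, by (3), if the groups have sizes min{1, w(A)}, each hub other than r receives expected size at most two. Apply Lemma 1, with σ = 1, to the digraph with an arc from each group to each hub it might choose. This selects ports p_A ∈ K satisfying (5).

Let F be the union of the minimal subtrees of the grown forest that span the sets A ∪ {p_A}. To bound its cost, consider a moment with m active components. Contract all current components, and consider the forest formed by the edges of F between them. Each of these edges is needed by a group that has not yet been formed. Hence each leaf contains either a live terminal or the port of such a group.

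Live terminals in a common component end up in a common group, so at most m groups remain to be formed. There are therefore at most m inactive leaves. The sum of (degree − 2) over the non-isolated vertices of a forest is nonpositive. It follows that the degrees of the active components sum to at most 3m. Integrating over time and using (7), we obtain

$$c(F)=\sum_K\mu_K\,|\delta(K)\cap F|\le 3\sum_K\mu_K\le 6\,c\cdot x .$$

This proves Claim 2.

We now construct the paths W_t, using (4) to remove the congestion from F. Fix a component Φ of F that contains terminals. Call a terminal t in Φ *near* if c(Φ) ≤ ρ_t/2, and *far* otherwise.

Send each near terminal along Φ to the port of its group. Ports are leaves, so d_H(t, u) ≤ c(Φ) for any two vertices t, u of Φ that are not ports. By (4), the near terminals of Φ have total weight less than one. Over all components, they put load less than one on each vertex outside H. By (5), they put load at most 6 on each hub other than r.

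For the far terminals, delete the ports from Φ. Let u_0, …, u_N be a walk that traverses each remaining edge twice. Let L_j be its cost up to u_j, so that L_N ≤ 2c(Φ). Let i(t) be the first index at which the walk visits t. At an index j ≥ i(t), we call t *fresh* if L_j − L_{i(t)} ≤ ρ_t/2, and *stale* otherwise.

Divide 0, …, N into consecutive intervals as follows. For an interval that begins at j_0, let A_j be the set of far terminals with j_0 ≤ i(t) ≤ j. End the interval at the first index j_1 ≥ j_0 such that either j_1 = N, or more than half the weight of A_{j_1} is stale at j_1 + 1. A terminal is fresh at its own index i(t). Therefore,

$$\text{for } j_0\le j\le j_1,\ \text{at least half the weight of } A_j \text{ is fresh at } j. \tag{8}$$

We call A = A_{j_1} the *bundle* of the interval, and we ignore empty bundles. Move each t ∈ A along the walk to u_{j_1}, and let M_t be the resulting simple path.

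The paths M_t avoid H, and we claim that they put load less than two on any vertex u. For each interval that visits u, let j be its last index with u_j = u. Every terminal of the bundle whose path contains u belongs to A_j. By (8), w(A_j) is at most twice the weight of its fresh members, and those members satisfy d_H(t, u) ≤ ρ_t/2. Different bundles are disjoint, so summing over the intervals and applying (4) proves the claim. In particular, each bundle has weight less than two.

Finally, we take each bundle A from u_{j_1} to a hub. If j_1 < N, let A′ consist of the members of A that are stale at j_1 + 1. If j_1 = N, let A′ = A. In both cases w(A′) ≥ w(A)/2. For t ∈ A′ we have

$$\rho_t<2(L_{j_1+1}-L_{j_0})\quad\text{if } j_1<N,\qquad \rho_t<2c(\Phi)\quad\text{if } j_1=N. \tag{9}$$

Choose t ∈ A′ with probability w_t/w(A′), return along M_t, and follow Y_t. If this random path has weight w(A), then the part belonging to t has weight at most 2w_t. The random paths of all bundles, in all components, thus have congestion at most 2(2 + 3) = 10.

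For the bundles of Φ, the return trips have total expected cost at most L_N. By (9), the paths Y_t add at most 2L_N + 2c(Φ). The sum is at most 8c(Φ). Lemma 1, with σ = 2, gives each bundle a single path to H. These paths have congestion at most 24 and total cost at most 8c(F).

Every terminal now has a path W_t to H, and the union of these paths costs at most 9c(F) ≤ 54c·x. The load is at most 1 + 2 + 24 outside H. At a hub other than r it is at most 1 + 6 + 24, counting the hub's own weight. This proves Lemma 3, and with it Theorems 1 and 2. Q.E.D.

## 4 The Vertex-Cost Problem

We turn to the problem as posed in [14]. Each vertex has a cost b_v ≥ 0, with b_r = 0, and a routing pays for every vertex that it uses. Let Q\* be the set of z ∈ [0,1]^{V∖{r}} for which there are random t–r paths P_t with

$$\Pr[v\in P_t]\le z_v\quad(t\in D),\qquad \sum_{t\in D}w_t\Pr[v\in P_t]\le z_v, \tag{10}$$

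for all v ≠ r. The vertex set of any routing of congestion at most one lies in Q\*. Fix z ∈ Q\*, put Z = b·z, and define f as before. We will find a routing of constant congestion and cost O(Z h_k), where h_k = 1 + 1/2 + … + 1/k. This time the hubs are chosen during a greedy process.

We maintain a flow g, initially empty, and the set H = {r} ∪ {v : g(v) ≥ 1}. We also maintain disjoint *clusters*. A cluster K is a connected set of vertices, disjoint from H, with a nonempty set A(K) ⊆ K of assigned terminals. We write w(K) for w(A(K)), which will always be less than two. Initially each terminal is a cluster by itself. A vertex is *free* if it lies neither in H nor in a cluster.

To *retire* K, choose a vertex p_K ∈ K, add to g a path inside K from each t ∈ A(K) to p_K, and discard K. Whenever a cluster has w(K) ≥ 1, we retire it at once. The vertex p_K then becomes a hub.

Suppose now that m ≥ 1 clusters remain, all of weight less than one, and put λ = 4Z/m. For each K, define a random path P_K as follows. Choose t ∈ A(K) with probability w_t/w(K), and follow P_t until it first meets H or another cluster. The *price* of P_K is the total cost of its free vertices.

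**Lemma 4** *At least one of the following holds, and we can find the objects in question in polynomial time.*

*(i) For some q ≥ 2, there are q clusters of total weight less than two that can be joined into one by adding free vertices of total cost at most 2qλ.*

*(ii) For some cluster K, with probability at least 1/2 the path P_K ends in H and has price at most λ.*

**Proof** If some possible value of a path P_K has price at most λ and ends in another cluster, then (i) holds with q = 2. Assume that this does not occur and that (ii) fails. Then each P_K has price greater than λ with probability greater than 1/2. In particular, Z > 0.

Say that P_K *reaches* a free vertex v if it contains v and the free vertices before v cost at most λ in total. Let a_{Kv} be the probability of this event. If the price exceeds λ, then the reached vertices cost more than λ in total. Consequently

$$\sum_{v\text{ free}}\min\{b_v,\lambda\}\sum_K a_{Kv}>m\lambda/2=2Z .$$

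Some free vertex v thus satisfies min{b_v, λ} Σ_K a_{Kv} > 2b_v z_v, and both b_v and z_v are positive. Put θ_K = a_{Kv}/z_v and q = ⌊Σ_K θ_K⌋. Since Σ_K θ_K > 2max{1, b_v/λ}, we have q ≥ max{2, b_v/λ}.

By (10), θ_K ≤ 1 and Σ_K θ_K w(K) ≤ 1. Hence at least q clusters have θ_K > 0, and the q lightest of them have total weight at most one. Join each of these to v along a path that reaches v. The added vertices cost at most b_v + qλ ≤ 2qλ. Q.E.D.

In case (i) we merge the clusters and their assigned terminals. In case (ii) we retire K, and we also add to g a random *exit path* of weight w(K). It runs inside K from p_K to the start of P_K and then follows P_K, conditioned on the event in (ii). New hubs arise only in the retired cluster or at free vertices, so the other clusters remain disjoint from H. We continue until no cluster remains.

*Cost.* Let Λ be the sum of b(K) over all retired clusters, plus the sum of λ over all steps of type (ii). The initial clusters cost at most Z, because z_t = 1 for t ∈ D. A merge lowers m by q − 1 and adds vertices of cost at most 2qλ ≤ 16Z(q − 1)/m. A step of type (ii) lowers m by one and has λ = 4Z/m. Therefore Λ ≤ Z(1 + 16h_k).

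*Congestion.* A retirement adds less than two to the load of any vertex. Once v is a hub, it receives further load only as the last vertex of exit paths. Conditioning at most doubles probabilities, and each terminal is retired once, so this further load is at most 2f(v). Hence g has congestion at most 5. The same accounting gives

$$b(H)\le\sum_v b_v\,g(v)\le 2\Lambda+2Z. \tag{11}$$

*Support.* We claim that y = 2g + 2f supports the final set H. Let g_t consist of the path from t to p_K and, if K has an exit path, a copy of it with weight w_t. Then g = Σ_t g_t and g_t(v) ≤ 2w_t. Let f_t be the part of f that belongs to t. If S ⊆ V∖{r} contains a hub v, then

$$2g_t(\delta(S))+2f_t(\delta(S))\ge g_t(v).$$

Indeed, if t ∈ S, then f_t(δ(S)) ≥ w_t. If t ∉ S and its path to p_K meets S, then g_t(δ(S)) ≥ w_t. Otherwise p_K ∉ S, only exit paths of g_t can contain v, and those that do must cross δ(S). Summing over t gives y(δ(S)) ≥ g(v) ≥ 1.

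*Rounding.* Let b′ equal b outside H and zero on H. Apply Lemma 1 to the exit paths, with sizes w(K), σ = 1 and edge lengths b′_u + b′_v. Their expected lengths sum to at most 2Λ. Appending the chosen paths to the paths inside the clusters gives paths W_t from all terminals to H, with congestion at most 5 + 12 = 17. Their vertices cost at most Λ + 2Λ + b(H) = O(Z h_k).

Now apply Lemma 2 with a = 17 and ℓ_{uv} = b_u + b_v. Every flow g′ satisfies ℓ(g′) ≤ 2Σ_v b_v g′(v). By (10), (11) and the bounds just obtained, ℓ(f), ℓ(y) and ℓ(W) are all O(Z h_k). The ends of any set of edges cost at most the length of that set. We have proved the following theorem.

**Theorem 3** *Given z ∈ Q\* and vertex costs b ≥ 0, we can find in polynomial time a routing of the k terminals with cost O(log(k + 1)) b·z and congestion O(1).*

When all weights equal 1/k, the capacity plays no role and we obtain the node-weighted Steiner tree problem. That problem contains set cover [12], so the logarithm cannot be avoided unless P = NP [5].

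## 5 Limits of the Description

Neither of the two losses in Theorem 1 can be removed.

**Theorem 4** *The following statements hold for the capacitated spanning tree problem.*

*(a) For infinitely many n there is an x ∈ Q_2 whose support contains no spanning tree with all branches smaller than log₂ n.*

*(b) Unless P = NP, there is no (β, α)-algorithm with α constant, for any finite β = β(n). Under ETH, there is none with α = o(log n / log log n).*

*(c) Unless P = NP, there is no (β, n^{1/2−ε})-algorithm for any constants β < 96/95 and ε > 0.*

**Proof** (a) Take a complete binary tree on n − 1 vertices and join its leaves to r. Put x_e = 1 on these edges and x_e = 0 elsewhere. Let P_t descend from t through uniformly random children and then go to r. For each v ≠ r we have Σ_t Pr[v ∈ P_t] < 1 + 1/2 + 1/4 + … = 2, so x ∈ Q_2. Any path from the top of the tree to r contains at least log₂ n vertices other than r.

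(b) Chen et al. [3] proved logarithmic hardness for confluent flows in digraphs, and Shepherd and Vetta [17] treat undirected graphs with nonuniform capacities. We need an undirected graph and a uniform capacity. We borrow the recursive arrangement of gadgets from [3], and use a chain of literals in the manner of [9].

Take a formula on p variables with at most three literals per clause and each literal in at most two clauses. Satisfiability of such formulas is NP-hard. Under ETH it cannot be decided in time 2^{o(p)}, by the sparsification lemma [10] and the usual splitting of variables. Fix a depth d, and put M = d(2p + 1) + 4 and κ = 4M.

A *gadget* has the following vertices:

- vertices a_0, …, a_p;
- a vertex for each literal, the two literals of variable i being adjacent to a_{i−1} and a_i;
- a vertex for each clause, adjacent to its literals;
- for each literal ξ, a vertex e_ξ adjacent to ξ.

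The clause vertices and the vertices e_ξ are *heavy*, and each has M pendant leaves. The *entrance* is a_0. The *exits* are a_p and the 2p vertices e_ξ.

Begin with one gadget at level 1. Join each exit at a level below d to the entrance of a new gadget at the next level. Join each exit at level d to r. All these edges cost zero, and all other edges cost one.

Suppose that the formula is satisfiable. In each gadget, use the path from a_0 to a_p through the false literals. Attach each true literal ξ to e_ξ, and attach each clause to one true literal. Use all pendant edges and all edges that leave exits. A branch of this tree consists of at most d of the paths and at most one set e_ξ together with its literal, two clauses and their leaves. It has at most d(2p + 1) + 3M + 4 = κ vertices. The optimum is therefore zero.

Suppose that the formula is unsatisfiable, and consider any spanning tree of cost zero. Let Σ be the branch containing the entrance at level 1. The path from that entrance to r crosses one gadget at each level, from its entrance to an exit. We claim that Σ contains a heavy vertex of each of these d gadgets.

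If it does not, then in some gadget the path runs from a_0 to a_p through exactly one literal of each variable. Make these literals false. Some clause then has all its literals on the path. The parent of that clause in the tree is one of its literals, so the clause belongs to Σ, a contradiction. Thus |Σ| ≥ dM = dκ/4.

A (β, α)-algorithm with α < d/4 therefore returns a tree of cost zero exactly when the formula is satisfiable. For constant d the instance has polynomial size. For d = ⌈√p⌉ we have log n = Θ(√p log p). Then n = 2^{o(p)} and d = Θ(log n / log log n), which proves (b).

(c) Take N copies of a Steiner tree instance with q vertices and optimum τ. Give every terminal N pendant leaves. Join one terminal of each copy to r. Add a vertex v\* adjacent to r and to all non-terminals of all the copies. These new edges cost zero, and the missing edges have prohibitive cost. Put κ = q(N + 1). Using an optimal Steiner tree in each copy and attaching the unused vertices to v\* gives a feasible tree of cost Nτ.

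In the tree returned by a (β, α)-algorithm, the branch containing v\* has at most ακ vertices, and so at most αq terminals. In at least N − αq copies, the paths from all terminals to r avoid v\* and therefore contain a Steiner tree of that copy. The cheapest of these trees costs at most βτN/(N − αq).

Here n = O(qN²). If α = n^{1/2−ε} and N = ⌈q^{1/ε}⌉, then αq/N tends to zero. We obtain a (β + o(1))-approximation for the Steiner tree problem, which is NP-hard for β < 96/95 [4]. Q.E.D.

## 6 Concluding Remarks

Theorem 1 also holds for every relaxation contained in Q_κ, such as those obtained by adding tree, matching or other valid inequalities. For κ = 2, the inequalities of Hall and Magnanti remove both losses. Theorem 4 shows that, for general κ, no relaxation with a polynomial rounding algorithm can remove either loss unless P = NP.

Our constants are large. The proof of Theorem 2 gives cost ratio 1749 and congestion 861, and we have not tried to reduce them. It would be interesting to know how close to the Steiner tree ratio one can come with constant congestion.

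Two other questions remain open. A factor of log log n separates the capacity bound of Theorem 1 from the hardness bound of Theorem 4(b). Also, our arguments rely on a single sink and a uniform capacity, and we do not know whether constant congestion is attainable with polylogarithmic cost for the multicommodity problem of [14].
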